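# Anisotropy in the perfect phylogeny mixture model and its effect on dynamic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the perfect phylogeny mixture (PPM) model, many trees can explain the same bulk sequencing data. Marangola, Sheikholeslami and Bento proposed *dynamic constraints* (DC), which reject a tree if its mutant abundances have a larger sum of squared increments than the true ones. They showed that the DC reject the displacement of one leaf when the mutants follow independent, identically distributed Brownian motions conditioned to stay non-negative. Such a population moves equally fast in every direction. We ask how far from isotropic the motion can be before the DC fail, and whether any other constraint could tolerate more.

We measure anisotropy by the condition number $\kappa$ of the Gram matrix of the true increments. We assume exact observations and enough samples for $\kappa$ to be finite. For absolute counts of $q\ge3$ mutants, the worst-case number of trees satisfying the DC is $1$ for $\kappa<2+\sqrt3$, exactly $2^{\lfloor q/3\rfloor}$ at $\kappa=2+\sqrt3$, and $q^{\Theta(q)}$ for each larger $\kappa$. A polynomial-time algorithm recovers the tree below this threshold, and no method can always do so at the threshold. For relative frequencies, the threshold of the DC is at least $3$ and tends to $(7+3\sqrt5)/4\approx3.427$ as $q\to\infty$. In that setting, for large $q$, the first wrong trees to pass the DC differ from the truth in a positive fraction of their edges.

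## I. Introduction

Bulk sequencing of a tumor reports how common each mutation is, but not which mutations occur in the same cells. If every mutation arises once and is never lost, the observations $F^*$, the ancestry matrix $U^*$ and the mutant abundances $M^*$ satisfy

$$F^*=U^*M^*. \tag{1}$$

This is the PPM model. A given $F^*$ often has several such factorizations, a phenomenon called *degeneracy*.

When samples are ordered in time, one can compare factorizations by how quickly their abundances change. The DC of [1] keep only the solutions with $r(M)\le r(M^*)$, where $r$ is the sum of squared increments.

The following example shows how this test can fail. Let mutant 1 be the root, with children 2 and 3, and let $M^*$ below hold their counts at four times. If mutant 3 is instead made a child of mutant 2, the same data are explained by $M$:

$$M^*=\begin{pmatrix}2&6&5&4\\6&5&9&10\\2&1&2&6\end{pmatrix},\qquad M=\begin{pmatrix}4&7&7&10\\4&4&7&4\\2&1&2&6\end{pmatrix}.$$

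Here $r(M)=r(M^*)=54$, so the DC accept both trees. The cause is correlation between the mutants. The Gram matrix of their increments has eigenvalues $36,9,9$, and hence condition number $4$.

We call this condition number the *anisotropy*. In the continuously observed Brownian ensemble of [1], it equals $1$. One might expect the admissible anisotropy to shrink to $1$ as $q$ grows, since in that ensemble displacing a leaf changes $r$ by a relative amount of order $1/q$, and there are superexponentially many trees to reject. We show that it does not shrink, and we determine its value for counts and its limit for frequencies.

### A. Paper organization and summary of main results

Sections II and III set up the problem, and Section IV describes earlier work. Section V contains the results, and Section VI lists open questions. Auxiliary lemmas are proved in the appendices.

Our theorems are deterministic, assume exact observations, and cover all alternative trees. The contributions are:

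- In Section V-B, for counts, we locate the transition from one solution to $q^{\Theta(q)}$ solutions, in the worst case, at anisotropy $2+\sqrt3$. We also compute the worst-case degeneracy at the transition;
- In Section V-C, we show that no other method has a better threshold for counts, and we attain the threshold with one Cholesky factorization followed by rounding;
- In Section V-D, for frequencies, we compute the limiting threshold $(7+3\sqrt5)/4$ of the DC. We show that it cannot be found by examining only trees that differ from the truth in $o(q)$ edges.

## II. Notation

**Global parameters.** There are $q\ge3$ mutants and $n$ samples, and $[q]=\{1,\dots,q\}$. We set $\kappa_c=2+\sqrt3$ and $\varphi=(1+\sqrt5)/2$. Note that $\kappa_c+1/\kappa_c=4$.

**Trees.** For a rooted tree on $[q]$, the parent matrix $T$ has $T_{i,j}=1$ if $i$ is the parent of $j$, and zeros elsewhere. We identify the tree with its ancestry matrix $U=(I-T)^{-1}$. A tree *respects* an ordering of $[q]$ if parents precede their children. Stars mark the ground truth.

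**Linear algebra.** The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean for vectors and Frobenius for matrices. The matrix $\dot M$ has columns $M_{:,t+1}-M_{:,t}$. We write $x_+=\max(x,0)$ and $h(x)=x-1-\log x$.

## III. Background

### A. Solutions and dynamic constraints

**Assumption 1.** An *instance* consists of a rooted tree $U^*$ and a non-negative $q\times n$ matrix $M^*$ with no zero row. The matrix $F^*=U^*M^*$ is observed exactly.

A tree $U$ is a *solution* if $M=U^{-1}F^*\ge0$. It is a *DC solution* if also

$$r(M)\le r(M^*),\qquad\text{where } r(M)=\|\dot M\|^2.$$

A tree other than $U^*$ is *wrong*. By Lemma 1 below, every solution automatically has the same column sums as $M^*$.

### B. Anisotropy

We consider two settings. For *counts*, the column sums of $M^*$ are unrestricted, and we put $\mathcal V=\mathbb R^q$. For *frequencies*, they equal $1$, and we put $\mathcal V=\mathbf 1^\perp$. In both cases the increments lie in $\mathcal V$.

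**Definition 1.** Let $G=\dot M^*\dot M^{*\top}$. The *anisotropy* of the instance is the ratio of the largest to the smallest eigenvalue of $G$ on $\mathcal V$. It is infinite if $G$ is singular on $\mathcal V$.

Finite anisotropy requires $n\ge q+1$ for counts and $n\ge q$ for frequencies.

## IV. Related work

Finding a solution of the PPM model is NP-hard in general [2]. Its degeneracy was studied in [3], [4], and longitudinal conditions intended to reduce it were introduced in [5].

The closest work is [1], which defines the DC and analyzes single-leaf displacements. It proposes correlated mutants and arbitrary trees as directions for further study. Our results cover both, and also address the optimality of the DC and the computation of the tree.

After differencing in time, (1) has the form of a linear structural equation model, and $r$ is its least-squares score. Gaussian models of this kind with independent errors of equal variance are identifiable [6]. Loh and Bühlmann [7] showed that, for equal variances, the true model minimizes the least-squares score. Their Theorem 9 allows independent errors whose variance ratio is below $1+\xi/q$, where $\xi$ is the score gap to the next best graph. The corresponding gap argument for counts gives uniqueness for anisotropy below $1+2/q$. By using the integrality of the PPM model, we replace this bound by a sharp constant.

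The rows of $\dot M$ and $\dot M^*$ generate the same lattice. Neelamani, Dash and Baraniuk [8] proved uniqueness of nearly orthogonal lattice bases whose vectors have nearly equal lengths. For general lattices, two bases related by an elementary shear can already have equal sums of squared lengths at condition number $\varphi^2\approx2.618$. Our larger thresholds use the conservation of total abundance.

Our algorithm is a relative of Babai's rounding procedures [9], and its analysis uses a form of the Kantorovich–Wielandt inequality [10]. The argument for Corollary 1 is the one underlying Selling reduction and obtuse superbases [11].

## V. Main results

We first associate with each wrong tree the smallest anisotropy at which it can satisfy the DC. We then minimize this quantity over all pairs of trees. Assumption 1 is in force throughout.

### A. The anisotropy needed by one wrong tree

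Call $U$ *compatible* with $U^*$ if the two trees respect a common ordering. Define

$$A=U^{-1}U^*,\qquad N=A-I=(T^*-T)U^*,\qquad X=A^\top A-I.$$

Then $M=AM^*$, and

$$r(M)-r(M^*)=\operatorname{tr}(XG). \tag{2}$$

**Lemma 1.**

(a) Every solution is compatible with $U^*$.

(b) If $U\ne U^*$ is compatible, then $N$ is a nonzero nilpotent integer matrix with zero column sums and a zero column at the root. Its rank $\rho$ equals the rank of its restriction to $\mathcal V$, and is at most the number of mutants whose parent differs in the two trees.

(c) Fix an ordering respected by $U^*$ and a positive semidefinite matrix $G_0$ with range $\mathcal V$. There is an instance in which $G$ is a positive multiple of $G_0$ and every tree respecting the ordering has $M>0$.

The proof is in Appendix A.

For a compatible $U\neq U^*$, let $B$ be the restriction of $A$ to $\mathcal V$, and let $\lambda_i$ be the eigenvalues of $B^\top B$. Since $B-I$ is nilpotent, $\prod_i\lambda_i=1$. Define

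$$s=\sum_i(\lambda_i-1)=\|B-I\|^2,\qquad \nu=\sum_i(1-\lambda_i)_+,\qquad \tau=1+\frac s\nu .$$

Here $s>0$, and the product formula then gives $\nu>0$.

**Lemma 2.** If the eigenvalues of $G$ on $\mathcal V$ lie in $[1,\kappa]$, then

$$\operatorname{tr}(XG)\ge s-(\kappa-1)\nu. \tag{3}$$

Equality holds exactly when $G$ acts as $1$ on the eigenspaces with $\lambda_i>1$ and as $\kappa$ on those with $\lambda_i<1$. Consequently, $\tau$ is the smallest anisotropy at which $U$ can be a DC solution.

*Proof.* For orthonormal eigenvectors $\mathbf z_i$ of $B^\top B$, we have $\operatorname{tr}(XG)=\sum_i(\lambda_i-1)\,\mathbf z_i^\top G\mathbf z_i$. The positive coefficients sum to $s+\nu$, and the negative ones to $-\nu$. This gives (3) and its equality case. Rescaling $G$ does not affect the DC, and Lemma 1(c) realizes the equality case with $\kappa=\tau$. ∎

The next lemma is a pair of scalar inequalities, proved in Appendix B.

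**Lemma 3.** Let $\mu_1,\dots,\mu_m>0$, with $k$ of them below $1$ and $\ell$ above $1$. Put $s'=\sum(\mu_i-1)$, $\nu'=\sum(1-\mu_i)_+$ and $L=\sum\log\mu_i$. For every $\theta>1$,

$$(\theta-1/\theta)\,\nu'\le k\,h(\theta)+\ell\,h(1/\theta)+s'/\theta-L, \tag{4}$$

with equality only if every $\mu_i\in\{1/\theta,1,\theta\}$. Moreover,

$$\nu'\le0.27\,m+s'/8-0.45\,L. \tag{5}$$

We can now bound $\tau$ using only the ratio $s/\rho$. This is the step that removes the dependence on $q$.

**Lemma 4.** If $\theta>1$ and $s\ge\rho(\theta+1/\theta-2)$, then $\tau\ge\theta$. If in addition $\tau=\theta$, then $s=\rho(\theta+1/\theta-2)$, and the eigenvalues $\lambda_i\ne1$ are $\theta$ and $1/\theta$, each with multiplicity $\rho$.

*Proof.* The quadratic form $\|B\mathbf z\|^2-\|\mathbf z\|^2$ vanishes on $\ker(B-I)$, which has codimension $\rho$. So at most $\rho$ of the $\lambda_i$ are below $1$, and at most $\rho$ are above $1$.

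The positive numbers $h(\theta)$ and $h(1/\theta)$ sum to $\theta+1/\theta-2$. Thus (4), with $L=0$, gives

$$(\theta-1/\theta)\,\nu\le\rho(\theta+1/\theta-2)+s/\theta\le(1+1/\theta)\,s.$$

Hence $(\theta-1)\nu\le s$. If $\tau=\theta$, every inequality used is tight. ∎

### B. Degeneracy for counts

Let $D_q(\kappa)$ be the largest number of DC solutions, including $U^*$, among count instances with $q$ mutants, any number of samples, and anisotropy at most $\kappa$.

**Theorem 1.**

(a) If $1\le\kappa<2+\sqrt3$, then $D_q(\kappa)=1$.

(b) $D_q(2+\sqrt3)=2^{\lfloor q/3\rfloor}$.

(c) For each $\kappa>2+\sqrt3$, there is $c>0$ such that $q^{cq}\le D_q(\kappa)\le q^{q-1}$ for all large $q$.

Before the proof, we describe the extremal configurations. Moving a leaf $j$ from its parent $a$ to another node $b$ gives $N=\mathbf g\mathbf e_j^\top$, where $\mathbf g=\mathbf e_a-\mathbf e_b$. For any $N$ of this form with $j,a,b$ distinct,

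$$X\mathbf e_j=2\mathbf e_j+\mathbf g,\qquad X\mathbf g=2\mathbf e_j. \tag{6}$$

So $X$ has eigenvalues $1\pm\sqrt3$ on the span of $\mathbf e_j$ and $\mathbf g$, and it vanishes on the orthogonal complement. We call this span the *plane* of the triple $(j,a,b)$. If $N$ is a sum of such terms over disjoint triples, then their planes are orthogonal and their matrices $X$ add.

**Lemma 5.** For counts, if $\tau=\kappa_c$, then $N=\sum_{i=1}^{\rho}(\mathbf e_{a_i}-\mathbf e_{b_i})\mathbf e_{j_i}^\top$ with all $3\rho$ indices distinct.

The proof is in Appendix C.

*Proof of Theorem 1.* (a) The matrix $N$ has at least $\rho$ nonzero columns. Each is an integer vector with zero sum, so it has squared norm at least $2$. Therefore $s\ge2\rho$, and Lemma 4 gives $\tau\ge\kappa_c$. Lemmas 1(a) and 2 now exclude every wrong tree.

(b) Scale $G$ so that its eigenvalues lie in $[1,\kappa_c]$. A wrong DC solution must have $\tau=\kappa_c$ and equality in (3). On the plane of each triple given by Lemma 5, the equality condition says that $G=\beta(4I-X)$, where $\beta=1/(3-\sqrt3)$. By (6),

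$$G\mathbf e_j=\beta(2\mathbf e_j-\mathbf g),\qquad G\mathbf g=\beta(4\mathbf g-2\mathbf e_j). \tag{7}$$

Call a triple of distinct indices *critical* if it satisfies (7). This property depends only on $G$.

We claim that distinct critical triples $(j,a,b)$ and $(j',a',b')$ are disjoint. The first equation in (7) determines $\mathbf g$ from $j$, so $j\ne j'$. Evaluating $\mathbf g'^\top G\mathbf e_j$ with each of the two equations gives

$$\mathbf g^\top\mathbf g'=-2g'_j.$$

If $g'_j\neq0$, this forces $\mathbf g'=\pm\mathbf g$, which contradicts $g_j=0$. Thus $g'_j=0$ and $\mathbf g^\top\mathbf g'=0$, and symmetrically $g_{j'}=0$. Orthogonal vectors of the form $\mathbf e_a-\mathbf e_b$ have disjoint supports, which proves the claim.

There are therefore at most $\lfloor q/3\rfloor$ critical triples. Every DC solution is determined by a subset of them, which gives the upper bound.

To attain it, choose $\lfloor q/3\rfloor$ disjoint triples $(j_i,a_i,b_i)$ and a tree $U^*$ in which each $j_i$ is a leaf with parent $a_i$. Order these leaves last. Let $G_0$ act as $\kappa_c$ on the eigenvector for $1-\sqrt3$ in each plane, and as $1$ on the orthogonal complement of these vectors. In the instance of Lemma 1(c), every subset of the moves gives a solution. Each move leaves $r$ unchanged, because $(1+\sqrt3)+\kappa_c(1-\sqrt3)=0$.

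(c) There are $q^{q-1}$ rooted trees. For the lower bound, put $k=\lfloor q/6\rfloor$ and build $U^*$ as above from $2k$ triples. Let $G_0$ act as $\kappa$ on the eigenvectors for $1-\sqrt3$ in the first $k$ planes, and as $1$ on their orthogonal complement.

Making the first $k$ moves contributes $-k\delta$ to $\operatorname{tr}(XG_0)$, where $\delta=(\sqrt3-1)(\kappa-\kappa_c)>0$. Now take $m=\lfloor k\min(1,\delta/2)\rfloor$ of the remaining triples, and attach their leaves to their nodes $b_i$ by any bijection. This contributes $2m\le k\delta$. We obtain $m!$ DC solutions, and $m$ grows linearly with $q$. ∎

**Remark 1.** Below the threshold, $U^*$ is the unique minimizer of $r$ among the solutions. So the value $r(M^*)$ need not be known.

### C. Optimality of the DC and recovery of the tree

Theorem 1 leaves open whether a different constraint could do better, and whether the unique tree can be found efficiently.

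**Theorem 2.**

(a) The procedure below recovers $U^*$ from $F^*$ in $O(q^2n+q^3)$ arithmetic operations whenever the anisotropy is below $2+\sqrt3$ for counts, or below $3$ for frequencies.

(b) For every tree $U^*$, there are two count instances $(U^*,M^*)$ and $(U,M)$, with $U\ne U^*$, that have the same observations and both have anisotropy $2+\sqrt3$. Hence no method recovers the tree in all count instances with this anisotropy.

*Procedure.*

1. Label the mutants in non-increasing order of the row sums of $F^*$. Let $\mathcal I=[q]$ for counts and $\mathcal I=\{2,\dots,q\}$ for frequencies.
2. Factor $(\dot F^*\dot F^{*\top})_{\mathcal I,\mathcal I}=Y\Lambda Y^\top$, with $\Lambda$ diagonal and $Y$ upper triangular with unit diagonal.
3. Make $1$ the root and the parent of $2$. Write $\mathbf d_1=\mathbf e_1$, and $\mathbf d_i=\mathbf e_i-\mathbf e_{p(i)}$ once the parent $p(i)$ has been chosen.
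4. For $j=3,\dots,q$, form $\mathbf z=\sum_{i\in\mathcal I,\,i<j}Y_{i,j}\mathbf d_i$. Let $p(j)$ be the index $i<j$ that maximizes $z_i$.

*Proof of Theorem 2.* (a) Row sums of $F^*$ strictly decrease along true edges, so $U^*$ respects the ordering in step 1. Let $E=(I-T^*)_{:,\mathcal I}$. Its columns form a basis of $\mathcal V$. We have $\dot M^*=E\dot F^*_{\mathcal I,:}$, because the first row of $F^*$ is constant for frequencies. Hence

$$G=W\Lambda W^\top,\qquad W=EY.$$

If $H$ is the inverse of $G$ on $\mathcal V$, then $W^\top HW=\Lambda^{-1}$. So the columns $\mathbf w_j$ of $W$ are $H$-orthogonal.

Let $\mathcal V_j$ consist of the vectors in $\mathcal V$ supported on $[j]$. It is spanned by the $\mathbf w_i$ with $i\le j$. For $j\ge3$, the orthogonal complement of $\mathcal V_{j-1}$ in $\mathcal V_j$ is spanned by

$$\mathbf v=\mathbf e_j\quad\text{(counts)},\qquad \mathbf v=\mathbf e_j-\frac1{j-1}\sum_{i<j}\mathbf e_i\quad\text{(frequencies)}.$$

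The $j$-th entry of $\mathbf w_j$ is $1$, so $\mathbf w_j=\mathbf v+\boldsymbol\eta$ with $\boldsymbol\eta\in\mathcal V_{j-1}$.

Let $\kappa$ be the anisotropy, and let $H_j$ be the compression of $H$ to $\mathcal V_j$, scaled so that its eigenvalues lie in $[1,\kappa]$. By $H$-orthogonality, $H_j\mathbf w_j=\alpha\mathbf v$ for some scalar $\alpha$. Evaluating the positive semidefinite form $(H_j-I)(\kappa I-H_j)$ at $\mathbf w_j$ gives

$$\kappa\|\mathbf w_j\|^2\le\big((\kappa+1)\alpha-\alpha^2\big)\|\mathbf v\|^2\le\tfrac14(\kappa+1)^2\|\mathbf v\|^2.$$

Therefore

$$\|\boldsymbol\eta\|^2\le\tfrac14(\kappa+1/\kappa-2)\|\mathbf v\|^2<\tfrac12.$$

The last step uses $\|\mathbf v\|^2=1$ and $\kappa<\kappa_c$ for counts, and $\|\mathbf v\|^2\le3/2$ and $\kappa<3$ for frequencies.

Suppose that the parents of $2,\dots,j-1$ have been found correctly, and let $a$ be the true parent of $j$. Then $\mathbf w_j=\mathbf e_j-\mathbf e_a+\mathbf z$. Since $\mathbf v$ is constant on $[j-1]$, every $i<j$ other than $a$ satisfies

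$$z_a-z_i=1+\eta_a-\eta_i\ge1-\sqrt2\,\|\boldsymbol\eta\|>0.$$

Thus step 4 selects $a$, and induction completes the recovery. Step 2 dominates the cost.

(b) Choose a leaf $j$, its parent $a$ and a third node $b$. Apply the construction in the proof of Theorem 1(b) to this single triple. It gives a wrong solution with $M>0$ and $r(M)=r(M^*)$.

The matrices $G$ and $AGA^\top$ both preserve the plane of the triple, and they agree on its orthogonal complement. On the plane they have equal traces, because $r(M)=r(M^*)$, and equal determinants, because $\det A=1$. Hence they have the same eigenvalues. ∎

### D. Degeneracy for frequencies

Let $\kappa_q$ be the smallest anisotropy of a frequency instance with $q$ mutants that has a wrong DC solution. By Lemma 2, it is the minimum of $\tau$ over compatible pairs of distinct trees.

**Theorem 3.** In the frequency setting:

(a) $\kappa_q\ge3$ for every $q\ge3$, and $\kappa_3=3$.

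(b) If the anisotropy is at most $\kappa<2+\sqrt3$, then every wrong DC solution changes the parents of at least $(4-\kappa-1/\kappa)\,q-1$ mutants.

(c) $\displaystyle\lim_{q\to\infty}\kappa_q=1+\frac{3\varphi}2=\frac{7+3\sqrt5}4$.

For example, when $q$ is large, the DC can fail at anisotropy $3.5$. Yet at this anisotropy they always reject every wrong tree with fewer than $3q/14-1$ wrong edges. For counts, by contrast, a single leaf move already attains the threshold.

Part (c) relies on the following lemma, proved in Appendix D.

**Lemma 6.** Consider compatible pairs in the frequency setting with $q\to\infty$, $s/q\to S<\infty$ and $\nu/q\to y$. Then $S\ge(3\varphi/2)\,y$.

*Proof of Theorem 3.* Let $P=I-\mathbf 1\mathbf 1^\top/q$. Then

$$s=\|NP\|^2=\frac1q\sum_{i<j}\|N\mathbf e_i-N\mathbf e_j\|^2. \tag{8}$$

The matrix $N$ has at least $\rho+1$ distinct columns, counting the zero column. So at most $\binom{q-\rho}2$ pairs of columns are equal. Unequal columns are at squared distance at least $2$, and hence

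$$s\ge\frac2q\left[\binom q2-\binom{q-\rho}2\right]=\rho\Big(2-\frac{\rho+1}q\Big). \tag{9}$$

(a) If $\rho\le(q-1)/2$, then (9) gives $s/\rho\ge3/2-1/(2q)\ge4/3$. Lemma 4 with $\theta=3$ yields $\tau\ge3$.

Otherwise $q/2\le\rho\le q-1$. The right side of (9) increases with $\rho$ in this range, so $s\ge3q/4-1/2\ge3(q-1)/4$. By (5),

$$\nu\le0.27(q-1)+s/8\le0.485\,s,$$

and again $\tau\ge3$.

For $q=3$, a leaf move has $s=4/3$. Its two eigenvalues have product $1$ and sum $10/3$, so they are $3$ and $1/3$. This gives $\tau=3$.

(b) A wrong DC solution has $\tau\le\kappa$. Choose $\theta>1$ with $\theta+1/\theta-2=s/\rho$. Lemma 4 gives $\theta\le\kappa$, so $s/\rho\le\kappa+1/\kappa-2$. Together with (9), this yields

$$\rho\ge(4-\kappa-1/\kappa)\,q-1. \tag{10}$$

Now apply Lemma 1(b).

(c) For the upper bound, let $U^*$ be the star with root $1$. Choose $k=\lfloor(q-1)/2\rfloor$ disjoint pairs of leaves $(j_i,b_i)$, and move each $j_i$ under $b_i$. Then $N=\sum_i(\mathbf e_1-\mathbf e_{b_i})\mathbf e_{j_i}^\top$, and

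$$s=\|N\|^2-\frac{\|N\mathbf 1\|^2}q=2k-\frac{k^2+k}q=\frac{3q}4+O(1).$$

Whenever $\sum_ix_i=0$, the contributions to the root cancel, and

$$A\sum_ix_i(\alpha\mathbf e_{j_i}+\alpha'\mathbf e_{b_i})=\sum_ix_i\big(\alpha\mathbf e_{j_i}+(\alpha'-\alpha)\mathbf e_{b_i}\big).$$

The form $\alpha^2+(\alpha'-\alpha)^2$ has smallest eigenvalue $\varphi^{-2}$. So $\|B\mathbf z\|^2=\varphi^{-2}\|\mathbf z\|^2$ on a subspace of $\mathcal V$ of dimension $k-1$. The min–max principle gives $\nu\ge(k-1)(1-\varphi^{-2})=(k-1)/\varphi$. Hence $\tau\le1+3\varphi/2+o(1)$.

For the lower bound, suppose that $\tau\le\kappa<1+3\varphi/2$ along a sequence of pairs with $q\to\infty$. Since $\nu\le q$, the ratio $s/q$ is bounded. Since $\kappa<\kappa_c$, (9) and (10) show that it is also bounded away from zero. Along a subsequence, $s/q\to S>0$ and $\nu/q\to y$, with $S\le(\kappa-1)y<(3\varphi/2)y$. This contradicts Lemma 6. ∎

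### E. Anisotropy that does no harm

The thresholds above describe the worst case. Some sources of anisotropy can be arbitrarily strong without causing degeneracy.

**Corollary 1.** Suppose that $G=G_0+\sum_{\mathbf z}c_{\mathbf z}\mathbf z\mathbf z^\top$, where:

- $G_0$ is positive semidefinite with range $\mathcal V$, and its condition number on $\mathcal V$ is below $2+\sqrt3$ for counts, or below $3$ for frequencies;
- each $c_{\mathbf z}\ge0$, and each $\mathbf z\in\mathcal V$ is of the form $\mathbf e_i$, $\mathbf e_i-\mathbf e_j$ or $\mathbf 1$.

Then $U^*$ is the only DC solution.

*Proof.* For every compatible wrong tree, Lemma 2 and our bounds on $\tau$ give $\operatorname{tr}(XG_0)>0$. Each listed $\mathbf z$ is a shortest nonzero integer vector with its coordinate sum. The vector $A\mathbf z$ is a nonzero integer vector with the same sum, so $\mathbf z^\top X\mathbf z=\|A\mathbf z\|^2-\|\mathbf z\|^2\ge0$. Now use (2). ∎

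**Remark 2.** The proof establishes finitely many strict inequalities, so they persist under small changes of $G$. For a diffusion sampled ever more finely on a fixed window, $G$ converges in probability to the quadratic covariation.

For the Brownian ensemble of [1], this limit is a multiple of $I$. For a Wright–Fisher diffusion with selection, started with all mutants present, it is a positive combination of all the matrices $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$. Corollary 1 applies to the latter with $G_0$ a small multiple of $P$. In both cases, for fixed $q$, the DC leave only $U^*$ with probability tending to one.

**Remark 3.** A leaf move changes the abundance of the old parent as well as that of the new one, so $r(M)-r(M^*)=2(G_{j,j}+G_{j,a}-G_{j,b})$. The calculation in [1, Lemma 4] omits the old parent. By Remark 2, the resulting conclusion that the DC reject leaf moves in the Brownian ensemble still holds.

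## VI. Conclusion and future work

For exactly observed counts, the DC identify the tree whenever the anisotropy is below $2+\sqrt3$. No method has a better threshold, and below it the tree can be computed in polynomial time. For frequencies, the threshold of the DC tends to a smaller constant, which is determined by trees far from the truth.

Three questions remain open. First, Theorem 1(c) does not determine the exponent of the worst-case degeneracy as a function of $\kappa$. Second, for frequencies and large $q$, we do not know whether another method tolerates more anisotropy than the DC, and our algorithm is guaranteed only below $3$. Third, our proofs use the squared Euclidean norm, and the threshold for the $\ell_1$ version of the DC tested in [1] is unknown.

## Appendix A. Proof of Lemma 1

(a) The row sums of $F^*$ strictly decrease along the edges of $U^*$, since $M^*$ has no zero row. They weakly decrease along the edges of a solution $U$. A directed cycle in the union of the two trees could therefore use only edges of $U$, which is impossible. Any topological ordering of the union is respected by both trees.

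(b) Label the nodes by a common ordering. Node $1$ is then the root of both trees, and $A$ is an upper triangular integer matrix with unit diagonal. So $N$ is nilpotent and $N\mathbf e_1=0$, and $N\ne0$ because $U\ne U^*$. Also,

$$\mathbf 1^\top A=\mathbf 1^\top(I-T)U^*=\mathbf e_1^\top U^*=\mathbf 1^\top.$$

The identity $N(\mathbf e_i-\mathbf e_1)=N\mathbf e_i$ shows that restriction to $\mathcal V$ preserves the rank. Finally, $\rho=\operatorname{rank}(T^*-T)$, and $T^*-T$ has one nonzero column for each changed parent.

(c) In the given ordering, put $f_i=3^{1-i}$. Since $f_i>\sum_{j>i}f_j$, every tree $U$ respecting the ordering has $U^{-1}\mathbf f>0$. The entries of this vector sum to $f_1=1$. Take $n=q+1$, let the first column of $M^*$ be $(U^*)^{-1}\mathbf f$, and set $\dot M^*=\varepsilon G_0^{1/2}$. For small $\varepsilon>0$, all the required strict inequalities hold. For frequencies, the column sums remain equal to $1$. ∎

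## Appendix B. Proof of Lemma 3

For (4), consider

$$\psi(x)=(\theta-1/\theta)(1-x)_+-(x-1)/\theta+\log x.$$

On $(0,1)$, it equals $\theta(1-x)+\log x$, with unique maximum $h(\theta)$ at $x=1/\theta$. On $(1,\infty)$, it has unique maximum $h(1/\theta)$ at $x=\theta$. Also $\psi(1)=0$. Summing over the $\mu_i$ proves (4) and its equality case.

For (5), consider $(1-x)_+-(x-1)/8+0.45\log x$. Its maximum on $(0,1]$ is attained at $x=0.4$ and equals $0.675+0.45\log0.4<0.263$. Its maximum on $[1,\infty)$ is attained at $x=3.6$ and equals $0.45\log3.6-0.325<0.252$. Summing proves (5). ∎

## Appendix C. Proof of Lemma 5

For counts we always have $s\ge2\rho$. The equality case of Lemma 4 therefore gives $s=2\rho$. It also shows that the nonzero eigenvalues of $X$ are $1\pm\sqrt3$, each with multiplicity $\rho$. Their product is $(-2)^\rho$.

Since $s=2\rho$, the matrix $N$ has exactly $\rho$ nonzero columns, each of the form $\mathbf e_a-\mathbf e_b$. Let $\mathcal C$ index these columns, let $\mathcal Z=[q]\setminus\mathcal C$, and put $R=N_{\mathcal Z,\mathcal C}$. In the block order $(\mathcal Z,\mathcal C)$,

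$$X=N+N^\top+N^\top N=\begin{pmatrix}0&R\\R^\top&*\end{pmatrix}.$$

As $X$ has rank $2\rho$, the matrix $R$ has rank $\rho$. Choose an orthonormal basis of $\mathbb R^{\mathcal Z}$ that extends one of the column space of $R$, and delete the resulting zero rows and columns of $X$. The off-diagonal blocks become square, so the product of the nonzero eigenvalues of $X$ is $(-1)^\rho\det(R^\top R)$. Hence $\det(R^\top R)=2^\rho$.

Each column of $R$ has squared norm at most $2$. Equality in Hadamard's inequality forces these columns to be orthogonal and to have squared norm exactly $2$. The nonzero columns of $N$ are therefore supported on pairwise disjoint pairs in $\mathcal Z$. ∎

## Appendix D. Proof of Lemma 6

We first remove a few directions that may contribute much to $s$ but little to $\nu$. We then apply Lemma 3 to what remains.

*Step 1: removing repeated columns.* Partition $[q]$ into classes of equal columns of $N$. Call a class *large* if it has more than $\sqrt q$ elements. Let $\mathcal C$ be the union of the other classes, and put $c=|\mathcal C|$.

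Let $\mathcal V_0\subseteq\mathcal V$ consist of the vectors that sum to zero on $\mathcal C$ and on each large class. Its codimension $t$ in $\mathcal V$ is at most $\sqrt q$. Let $P_0$ be the orthogonal projection onto $\mathcal V_0$.

The matrix $NP_0$ is obtained from $N$ by centering the columns in $\mathcal C$ and setting the others to zero. So it has rank at most $c$, and

$$s_0:=\|NP_0\|^2=\frac1c\sum_{i<j\text{ in }\mathcal C}\|N\mathbf e_i-N\mathbf e_j\|^2\ge c-\sqrt q,$$

with $s_0=0$ if $c=0$. The inequality holds because each column in $\mathcal C$ differs from at least $c-\sqrt q$ of the others.

We have $s\ge s_0$. By (8), we also have $qs\ge cs_0+2c(q-c)$. Pass to a subsequence on which $c/q\to f\in[0,1]$ and $s_0/q\to f+u$, where $u\ge0$. Then

$$S\ge\max\{f+u,\ 2f-f^2+fu\}. \tag{11}$$

*Step 2: the remaining spectrum.* Let $\mu_i$ be the eigenvalues of the compression of $B^\top B$ to $\mathcal V_0$, and use the notation of Lemma 3. With both lists in increasing order, Cauchy interlacing gives $\lambda_i\le\mu_i\le\lambda_{i+t}$. Since $\prod\lambda_i=1$ and $\lambda_i\le q+s$, it follows that

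$$\nu\le\nu'+t,\qquad L\ge-t\log(q+s)=-o(q).$$

Next, $s'=s_0+2\operatorname{tr}(NP_0)$. Since $\operatorname{tr}(NP)=0$,

$$|\operatorname{tr}(NP_0)|=|\operatorname{tr}(NP(P-P_0))|\le\sqrt{st}=o(q).$$

Finally, $k+\ell\le q$, and the rank argument of Lemma 4 gives $k,\ell\le c$.

Apply (4) with $\theta=\varphi^2$. Here $h(\theta)+h(1/\theta)=1$, and $\delta:=h(\theta)-h(1/\theta)=\sqrt5-4\log\varphi$ lies in $(0,0.312)$. In the limit,

$$\sqrt5\,y\le\min\Big\{f,\ \tfrac12+\delta\big(f-\tfrac12\big)\Big\}+\frac{f+u}{\varphi^2}.$$

Inequality (5) similarly gives $y\le0.27+(f+u)/8$. Put $\gamma=3\varphi/2$, and note that $\gamma(1+\varphi^{-2})/\sqrt5=3/2$. We obtain

$$\gamma y\le\tfrac32f+0.42\,u, \tag{12}$$

$$\gamma y\le\tfrac34+0.76\big(f-\tfrac12\big)+0.42\,u\qquad\text{if }f\ge\tfrac12, \tag{13}$$

$$\gamma y\le0.66+0.31(f+u). \tag{14}$$

*Step 3: comparison with (11).* There are three cases.

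- Suppose $f\le1/2$. If $u\ge f$, then $S\ge f+u\ge3f/2+u/2$. If $u\le f$, then $S\ge2f-f(f-u)\ge3f/2+u/2$. Either way, (12) gives $S\ge\gamma y$.
- Suppose $1/2\le f\le0.7$, and put $x=f-1/2$. Then $S\ge3/4+x-x^2+fu\ge3/4+0.8x+u/2$. So (13) gives $S\ge\gamma y$.
- Suppose $0.7\le f\le1$. The concave function $2f-f^2$ exceeds $0.66+0.31f$ at both endpoints, and hence throughout the interval. Since $fu\ge0.31u$, (14) gives $S\ge\gamma y$.

This proves the lemma. ∎
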